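# Worst-Case Rates of Conjugate Gradient Methods with and without Line Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rates of convergence are established for the unrestarted Fletcher–Reeves, Dai–Yuan and Conjugate Descent methods on convex $LC^1$ functions. (1) With exact line search the three methods coincide. Their worst-case relative error after $k$ iterations, over strongly convex functions of fixed condition number $\kappa>1$ in arbitrary dimension, is $k^{-1/(\sqrt\kappa-1)+o(1)}$. (2) With the steplength formula of Sun and Zhang (identity matrix, factor below half the reciprocal Lipschitz constant), the Dai–Yuan method has error $O(1/k)$ on every convex $LC^1$ function with a bounded level set. No larger exponent holds for all $\kappa$. (3) With either steplength, the Fletcher–Reeves and Dai–Yuan methods can fail to converge R-linearly on a strongly convex $C^2$ function of two variables.

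**Keywords:** conjugate gradient methods, rate of convergence, line search, worst-case complexity

**AMS subject classification:** 90C25, 90C30, 90C60

## 1. Introduction

Conjugate gradient methods minimize a function $f$ of many variables while storing only a few vectors. With $g_k=\nabla f(x_k)$, they compute

$$d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1}\ \ (k>1),\qquad x_{k+1}=x_k+\alpha_kd_k. \tag{1}$$

We study the Fletcher–Reeves [8], Conjugate Descent [7] and Dai–Yuan [5] choices

$$\beta_k^{FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\qquad \beta_k^{CD}=\frac{\|g_k\|^2}{-d_{k-1}^Tg_{k-1}},\qquad \beta_k^{DY}=\frac{\|g_k\|^2}{d_{k-1}^T(g_k-g_{k-1})}, \tag{2}$$

always without restarts. If $\alpha_k$ is found by exact line search, the three choices agree.

Sun and Zhang [17] replaced the line search by the formula $\alpha_k=-\delta g_k^Td_k/d_k^TQ_kd_k$. We use its simplest case, $Q_k=I$:

$$\alpha_k=-\delta\,\frac{g_k^Td_k}{\|d_k\|^2},\qquad 0<\delta<1/\mu, \tag{3}$$

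where $\mu$ is the Lipschitz modulus of $\nabla f$. A function with a Lipschitz continuous gradient is called $LC^1$.

Global convergence with line search was proved by Zoutendijk [19] and Al-Baali [1] for the FR method and by Dai and Yuan [5] for the DY method. Sun and Zhang showed that their formula also gives global convergence, assuming strong convexity for FR and DY. Their results were extended in [3,11].

Much less is known about speed when $f$ is not quadratic. Cohen's local rate [4] needs restarts. The Polak–Ribière method with exact line search converges linearly on strongly convex functions [14]. For the FR method, Powell [16] observed that a bad angle between $d_k$ and $-g_k$ can persist forever, although the convergence in his example is still linear. Nemirovski and Yudin [13] showed that the method can be as slow as steepest descent. The closest work is that of Das Gupta, Freund, Sun and Taylor [6]. They gave further slow examples and a bound for the FR method whose contraction factor tends to one as $k$ grows. Lower bounds for momentum methods with predetermined coefficients [9,10,12] do not apply to (2). To our knowledge, these works leave open whether the FR method converges linearly on strongly convex functions at all.

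We show that it need not, and we determine its worst-case exponent. This also shows that giving up the line search can improve the rate. Let $E_k=f(x_k)-\min f$, and let $\kappa>1$ be the condition number.

(1) With exact line search, $E_k=O(k^{-1/(\sqrt\kappa-1)})$ on every strongly convex $LC^1$ function. The exponent is the best possible among bounds independent of the dimension (theorem 5 and corollary 14).

(2) With formula (3) and $\delta<1/(2\mu)$, the DY method has $E_k=O(1/k)$ on every convex $LC^1$ function with a bounded level set (theorem 6). Strong convexity cannot raise the dimension-independent exponent of DY or FR above $(\sqrt\kappa+1-\delta\mu)/(\sqrt\kappa-1)$ (theorem 13). The CD method with (3) converges linearly on strongly convex $LC^1$ functions (theorem 6).

(3) For every $\kappa>1$ and either steplength, each of the FR and DY methods fails to converge R-linearly on some strongly convex $C^2$ function on $\mathbb R^2$ (theorem 12).

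For example, when $\kappa=121$ the DY method needs $\epsilon^{-10+o(1)}$ iterations in the worst case to reach relative accuracy $\epsilon$ with exact line search. It needs $O(\epsilon^{-1})$ iterations with formula (3) and $\delta=1/(4\mu)$.

Our examples develop Powell's spiral by making its angle deteriorate. The use of rotating orbits together with convex interpolation follows work on the heavy-ball method [9,10,18].

## 2. The proof for the upper bounds

We work under one of the following assumptions. The second implies the first.

**Assumption 1.** The function $f$ is convex, $\nabla f$ is Lipschitz continuous with modulus $\mu$, and the set $\{x\mid f(x)\le f(x_1)\}$ is bounded.

**Assumption 2.** The gradient $\nabla f$ is Lipschitz continuous with modulus $\mu$, and $f$ is strongly convex with modulus $\lambda\in(0,\mu)$. We write $\kappa=\mu/\lambda$ and $\theta_*=\sqrt\kappa/(\sqrt\kappa+1)$.

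Let $x^*$ be a minimizer. If some $g_k=0$, the method stops and all later errors are zero, so we suppose $g_k\ne0$.

Put $D(x,y)=f(x)-f(y)-\nabla f(y)^T(x-y)$. With $s=x-y$ and $u=\nabla f(x)-\nabla f(y)$, it is known [18] that

$$D(x,y)\ge\frac{\|u\|^2+\lambda\mu\|s\|^2-2\lambda u^Ts}{2(\mu-\lambda)}. \tag{4}$$

Under assumption 1 this holds with $\lambda=0$.

**Lemma 1.** Under assumption 2, $(1-\theta_*)u^Ts\le D(x,y)\le\theta_*u^Ts$.

*Proof.* Insert $\|u\|^2+\lambda\mu\|s\|^2\ge2\sqrt{\lambda\mu}\,u^Ts$ in (4) to get the left inequality. The right one follows from $D(x,y)+D(y,x)=u^Ts$. □

For a descent direction $d_k$ define

$$w_k=\frac{d_k}{-g_k^Td_k},\qquad t_k=\|w_k\|^2,\qquad \rho_k=-g_{k+1}^Tw_k,$$

and write $x_{k+1}=x_k+h_kw_k$. Thus $g_k^Tw_k=-1$, and $\rho_k$ is the ratio of slopes used in [17].

If $f$ is merely convex, formula (3) may give $\rho_k=1$. Then $g_{k+1}=g_k$ by (4), and $\beta_{k+1}^{DY}$ is undefined. In this case we let the DY method keep its direction.

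**Lemma 2.** Suppose that assumption 1 holds and that the DY or CD method is used with either steplength. Then every $d_k$ is a descent direction. Exact line search gives

$$\rho_k=0,\qquad E_k-E_{k+1}\ge\frac1{2\mu t_k}, \tag{5}$$

and formula (3) gives

$$h_k=\frac\delta{t_k},\qquad 0\le1-\rho_k\le\delta\mu,\qquad E_k-E_{k+1}\ge\Big(1-\frac{\delta\mu}2\Big)\frac\delta{t_k}. \tag{6}$$

Moreover,

$$w_{k+1}=w_k-(1-\rho_k)\frac{g_{k+1}}{\|g_{k+1}\|^2}\quad\text{(DY)},\qquad w_{k+1}=\frac1{1+\rho_k}\Big(w_k-\frac{g_{k+1}}{\|g_{k+1}\|^2}\Big)\quad\text{(CD)}. \tag{7}$$

*Proof.* Let $d_k$ be a descent direction, as $d_1$ is. Then (5) and (6) follow from

$$f(x_k+hw_k)\le f(x_k)-h+\tfrac12\mu h^2t_k,\qquad 1-\rho_k=(g_{k+1}-g_k)^Tw_k\in[0,\mu h_kt_k].$$

For DY with $\rho_k<1$ we have $d_{k+1}=-g_{k+1}+\|g_{k+1}\|^2w_k/(1-\rho_k)$, so $g_{k+1}^Td_{k+1}=-\|g_{k+1}\|^2/(1-\rho_k)$. If $\rho_k=1$, then $w_{k+1}=w_k$. For CD we have $d_{k+1}=-g_{k+1}+\|g_{k+1}\|^2w_k$, so $g_{k+1}^Td_{k+1}=-(1+\rho_k)\|g_{k+1}\|^2$. In each case $d_{k+1}$ is a descent direction and (7) holds. □

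By (5) and (6), a rate follows from a bound on $t_k$ in terms of $E_k$. The next two lemmas give such bounds.

**Lemma 3.** Under assumption 2, exact line search gives

$$t_kE_k\le\frac{10}\lambda\Big(\frac{E_1}{E_k}\Big)^{\sqrt\kappa-1}.$$

*Proof.* Let $J_k=t_kE_k$, $P_k=w_k^T(x^*-x_k)$ and $q=\|g_{k+1}\|^{-2}$. By (7) with $\rho_k=0$,

$$t_{k+1}=t_k+q,\qquad P_{k+1}=P_k-h_kt_k+q\,g_{k+1}^T(x_{k+1}-x^*).$$

Lemma 1 gives

$$E_{k+1}\le\theta_*g_{k+1}^T(x_{k+1}-x^*),\qquad E_k-E_{k+1}=D(x_k,x_{k+1})\ge(1-\theta_*)h_k.$$

Since $\theta_*/(1-\theta_*)=\sqrt\kappa$, it follows that

$$J_{k+1}-J_k=qE_{k+1}-t_k(E_k-E_{k+1})\le\theta_*(P_{k+1}-P_k)+(\sqrt\kappa-1)t_k(E_k-E_{k+1}). \tag{8}$$

Let $a=\sqrt{2/\lambda}$. Strong convexity gives $|P_k|\le a\sqrt{J_k}$. Hence we may define $W_k>0$ by

$$W_k^2=J_k-\theta_*P_k+a^2/2\ \ge\ (\sqrt{J_k}-a/2)^2+a^2/4.$$

Then $W_k\ge a/2$ and $\sqrt{J_k}\le W_k+a/2$, so $J_k/W_k\le W_k+3a/2$.

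By (8), $W_{k+1}^2-W_k^2\le(\sqrt\kappa-1)J_k\log(E_k/E_{k+1})$. As $W_{k+1}-W_k\le(W_{k+1}^2-W_k^2)/(2W_k)$, we obtain

$$W_{k+1}+\frac{3a}2\le\Big(W_k+\frac{3a}2\Big)\Big(1+\frac{\sqrt\kappa-1}2\log\frac{E_k}{E_{k+1}}\Big)\le\Big(W_k+\frac{3a}2\Big)\Big(\frac{E_k}{E_{k+1}}\Big)^{(\sqrt\kappa-1)/2}.$$

Lemma 1 gives $J_1\le\theta_*P_1$, so $(W_1+3a/2)^2\le5a^2$. Multiplying the above inequalities and using $J_k\le(W_k+3a/2)^2$ proves the lemma. □

**Lemma 4.** Suppose that assumption 1 holds, and let $R$ be the largest distance from $x^*$ to a point of the level set. Then the DY method with (3) and $\delta<1/(2\mu)$ satisfies

$$E_k\sqrt{t_k}\le\frac{2R}{1-2\delta\mu}.$$

*Proof.* By (6), $\|x_k-x^*\|\le R$ for all $k$. Let $z_k=x_k+E_kw_k$. This is the point of the search line at which the linearization of $f$ equals $f(x^*)$, as in Polyak's steplength [15]. Since $E_k\sqrt{t_k}=\|z_k-x_k\|$, it suffices to prove

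$$\|z_k-x^*\|\le R/(1-2\delta\mu). \tag{9}$$

For $k=1$, convexity gives $\|z_1-x^*\|^2\le\|x_1-x^*\|^2-E_1^2/\|g_1\|^2$, so (9) holds.

Assume (9) for $k$, and write $E=E_{k+1}$, $g=g_{k+1}$, $q=(1-\rho_k)/\|g\|^2$ and $z=x_{k+1}+Ew_k$. By (7), $z_{k+1}=z-qEg$. By (4) with $\lambda=0$,

$$g^T(z-x^*)=g^T(x_{k+1}-x^*)-\rho_kE\ge(1-\rho_k)E+\|g\|^2/(2\mu).$$

Expanding the square therefore gives

$$\|z_{k+1}-x^*\|^2\le\|z-x^*\|^2-(1-\rho_k)E/\mu. \tag{10}$$

We have $\|z-x^*\|\le R+E\sqrt{t_k}$. If the right side is at most $R/(1-2\delta\mu)$, then (10) gives (9) for $k+1$. Otherwise $R<(1-2\delta\mu)(R+E\sqrt{t_k})$, that is,

$$R+E\sqrt{t_k}<E\sqrt{t_k}/(2\delta\mu).$$

Now $z=z_k+ew_k$, where $e=D(x_{k+1},x_k)$ lies in $[0,(1-\rho_k)\delta/t_k]$. Hence

$$\|z-x^*\|^2\le\|z_k-x^*\|^2+2e\,w_k^T(z-x^*)\le\|z_k-x^*\|^2+(1-\rho_k)E/\mu.$$

With (10) this gives $\|z_{k+1}-x^*\|\le\|z_k-x^*\|$, which completes the induction. □

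**Theorem 5.** Under assumption 2, the FR, CD and DY methods with exact line search satisfy

$$E_{k+1}\le E_1\Big(1+\frac{(\sqrt\kappa-1)k}{20\kappa}\Big)^{-1/(\sqrt\kappa-1)}.$$

*Proof.* Let $y_k=(E_1/E_k)^{\sqrt\kappa-1}$. By (5) and lemma 3,

$$\log\frac{E_k}{E_{k+1}}\ge\frac1{2\mu t_kE_k}\ge\frac1{20\kappa y_k}.$$

Thus $y_{k+1}\ge y_k+(\sqrt\kappa-1)/(20\kappa)$, and $y_1=1$. □

**Theorem 6.** Let $\alpha_k$ be given by (3). Under assumption 1, with $\delta<1/(2\mu)$ and $R$ as in lemma 4, the DY method satisfies

$$E_{k+1}\le\frac{6R^2}{\delta(1-2\delta\mu)^2k}.$$

Under assumption 2, the CD method satisfies $E_{k+1}\le[1-\delta\lambda(1-\delta\mu)^2]E_k$.

*Proof.* For DY, (6) and lemma 4 give

$$\frac1{E_{k+1}}-\frac1{E_k}\ge\frac{E_k-E_{k+1}}{E_k^2}\ge\frac{3\delta(1-2\delta\mu)^2}{16R^2}.$$

Summation gives the first claim.

For CD, let $m_k=\sqrt{2\lambda E_kt_k}$. Since $\|g_k\|^2\ge2\lambda E_k$ and $E_k$ decreases, (6) and (7) give $m_1\le1$ and $m_{k+1}\le(m_k+1)/(2-\delta\mu)$. By induction $m_k\le1/(1-\delta\mu)$, and (6) gives the second claim. □

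## 3. The proof for the lower bounds

Fix $0<\lambda<\mu$ and one of the following *three methods*: the method with exact line search, the FR method with (3), or the DY method with (3). We first prescribe iterates and gradients, and then find a function that has them.

Dividing $f$ by $\sqrt{\lambda\mu}$ and multiplying $\delta$ by the same number leaves the iterates unchanged. So we assume $\mu=1/\lambda=\sqrt\kappa$. Let $\eta=1$ for exact line search and $\eta=\delta<1$ for formula (3). Put

$$\rho=1-\eta,\qquad c_{k+1}=1+\rho c_k,$$

where $c_1=1/\eta$ for DY and $c_1=1$ otherwise. Then $1\le c_k\le c_{k+1}\le1/\eta$ and $c_{k+1}-c_k=1-\eta c_k\le\rho^k$.

Fix $\theta\in(1/2,\theta_*)$ and let $b=(2-1/\theta)/\eta$. Given a small $\varepsilon>0$, we consider two settings.

**(P)** The space is $H=\mathbb C=\mathbb R^2$. We put $\sigma=0$, $K=\infty$ and $L_k=\varepsilon(k-1)^a$, where $a=1/2$ or $a=1/4$.

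**(H)** The space $H$ consists of the complex square-integrable functions of $\sigma\in[-1,1]$, with the real inner product $\langle x,y\rangle=\frac12\operatorname{Re}\int x\bar y\,d\sigma$. Here $K$ is a large even integer, $L_k=\varepsilon\sqrt{k-1}$ for $k\le K$, and $L_k=\sqrt{L_K^2+b(k-K)}$ for $k\ge K$.

In both settings $\nu=\sqrt{1+\varepsilon\sigma}$, and $A$ denotes multiplication by $\nu^2$, so that $\|A-I\|\le\varepsilon$. The tangent of the angle between $d_k$ and $-g_k$ will be $L_k/c_k$. Powell's example corresponds to constant $L_k$. In setting (H) the spread of the frequencies $\nu$ keeps the orbit from returning near its earlier positions.

In lemmas 7–11, $C$ and $\gamma$ denote positive constants that depend only on $\kappa$, $\eta$ and $\theta$ and may change from line to line. The same applies to the constants in $O(\cdot)$ and in the two-sided bound $\asymp$. We take $\varepsilon$ sufficiently small, and then, in setting (H), $K$ sufficiently large.

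Let $\ell_k=L_{k+1}-L_k$ and $\omega_k=1/(1+L_k)$. The sequence $\ell_k$ is nonincreasing on each of the ranges $k<K$ and $k\ge K$, and

$$\ell_k\le\varepsilon,\qquad \ell_k\le2\varepsilon\omega_k\ \ (k<K),\qquad \ell_k\le C\omega_k\ \ (k\ge K). \tag{11}$$

Since $L_k^2\le Ck$, we also have $1-\eta c_k\le C\omega_k^2$ and $\sum\omega_k^2=\infty$.

Define $r_k>0$, $G_k>0$ and, for $k\ge2$, $\varphi_k\in(0,\pi/2)$ by

$$r_1=1,\qquad \frac{r_k}{r_{k-1}}e^{i\varphi_k}=\frac{L_k+ic_k}{L_k+i(c_k-1)},\qquad G_k=\frac{|L_k+ic_k|}{r_k}. \tag{12}$$

**Lemma 7.** For $k\ge2$,

$$\varphi_k\le C\omega_k,\qquad L_k\varphi_k=1+O(\omega_k^2),\qquad \varphi_{k+1}-\varphi_k=O(\omega_k^2). \tag{13}$$

The sequence $r_k$ increases, $G_k$ decreases to zero, and

$$\omega_kG_k\asymp\frac1{r_k},\qquad G_k-G_{k+1}\asymp\omega_k^2G_k,\qquad \sum_{j\ge k}\frac{\omega_j^2}{r_j}\le\frac C{r_k}. \tag{14}$$

*Proof.* We have $\tan\varphi_k=L_k/(L_k^2+c_k(c_k-1))$. Either $\rho=0$ and $\varphi_k=\operatorname{arccot}L_k$, or $c_k(c_k-1)\ge\rho>0$ for all $k\ge2$. This gives the first two estimates in (13). The derivative of $\varphi_k$ with respect to $L_k$ is $O(\omega_k^2)$. When $\rho>0$, its derivative with respect to $c_k$ is bounded. This gives the third estimate.

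The first relation in (14) is immediate. By (12), $r_k^2G_{k+1}^2=L_{k+1}^2+\rho^2c_k^2$, so

$$r_k^2(G_k^2-G_{k+1}^2)=(1-\rho^2)c_k^2-(L_{k+1}^2-L_k^2). \tag{15}$$

For $k<K$ the right side lies between $1-\rho^2-\varepsilon^2$ and $\eta^{-2}$. For $k\ge K$ it equals

$$(1/\theta-\eta)/\eta+O(\rho^k). \tag{16}$$

Thus $G_k^2-G_{k+1}^2\asymp r_k^{-2}$. This gives the second relation in (14), and hence $G_k\to0$.

Finally, (12) gives $r_{k+1}/r_k\ge1+\gamma\omega_k^2$. So $\omega_k^2/r_k\le C(1/r_k-1/r_{k+1})$, which yields the last relation. □

**Lemma 8.** There are numbers $0=\tau_1<\tau_2<\cdots$, with $\tau_k-\tau_{k-1}\asymp\varphi_k$, for which the vectors

$$u_k=e^{i\nu\tau_k},\qquad v_k=r_ku_k,\qquad s_k=\frac{\eta c_k}{r_k}u_k,\qquad g_1=-c_1u_1,\qquad g_k=-G_k^2(v_k-v_{k-1})\ \ (k\ge2)$$

satisfy

$$\|g_k\|=G_k,\qquad \langle g_k,v_k\rangle=-c_k,\qquad \langle g_{k+1},v_k\rangle=-\rho c_k, \tag{17}$$

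$$\|g_k/G_k+i\nu u_k\|\le C\omega_k, \tag{18}$$

$$g_{k+1}-g_k=As_k-i\nu\zeta_ks_k+e_k,\qquad \zeta_k=\frac{\ell_k}{\eta c_k},\qquad \|e_k\|\le\frac{C\varepsilon\omega_k^2}{r_k}. \tag{19}$$

In setting (P), $e_k=0$.

*Proof.* We choose $\tau=\tau_k-\tau_{k-1}$ so that $\langle u_k,u_{k-1}\rangle=\cos\varphi$, where $\varphi=\varphi_k$. In (P) we take $\tau=\varphi$. In (H) the equation is

$$\tfrac12\int_{-1}^1\cos(\nu\tau)\,d\sigma=\cos\varphi.$$

Its left side is an entire function of $(\tau^2,\varepsilon)$ of the form $1-\tau^2/2+O(\tau^4)$. At $\varepsilon=0$ it equals $\cos\tau$, whose derivative with respect to $\tau^2$ does not vanish for $0\le\tau\le\pi/2$. By the implicit function theorem there is a solution for which $\tau/\varphi$ is analytic in $(\varphi^2,\varepsilon)$ for $0\le\varphi\le\pi/2$ and small $|\varepsilon|$. This ratio equals one when $\varphi=0$ or $\varepsilon=0$.

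The real plane spanned by $u_{k-1}$ and $u_k$ is isometric to a copy of $\mathbb C$ in which $u_k=e^{i\varphi}u_{k-1}$. In that copy, (12) gives

$$r_kg_k=-(c_k+iL_k)u_k,\qquad r_{k-1}g_k=-(c_k-1+iL_k)u_{k-1}.$$

Together with the definition of $g_1$, this proves (17). In the same copy,

$$-iu_k=\frac{u_{k-1}-u_k\cos\varphi}{\sin\varphi},\qquad -iu_{k-1}=\frac{u_{k-1}\cos\varphi-u_k}{\sin\varphi}.$$

Substituting these real combinations and returning to $H$, we obtain

$$r_kg_k=(-c_k+L_kX_k-iL_kY_k)u_k,\qquad r_kg_{k+1}=(-\rho c_k-L_{k+1}X_{k+1}-iL_{k+1}Y_{k+1})u_k, \tag{20}$$

where

$$X_k=\frac{\cos\nu\tau-\cos\varphi}{\sin\varphi},\qquad Y_k=\frac{\sin\nu\tau}{\sin\varphi}.$$

The terms containing $L_1=0$ are read as zero.

In (P), $X_k=0$ and $Y_k=1$, and the remaining claims follow at once. In (H), the functions $X_k/\varphi+\varepsilon\sigma/2$ and $Y_k-\nu$ are analytic in $(\varphi^2,\varepsilon,\sigma)$ and vanish when $\varphi=0$ or $\varepsilon=0$. Each is therefore $\varepsilon\varphi^2$ times a smooth function. By (11) and (13), uniformly in $\sigma$,

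$$L_kX_k=-\frac{\varepsilon\sigma}2+O(\varepsilon\omega_k^2),\qquad L_k(Y_k-\nu)=O(\varepsilon\omega_k),\qquad L_{k+1}Y_{k+1}-L_kY_k=\nu\ell_k+O(\varepsilon\omega_k^2).$$

Now (20) gives (18) and

$$r_k(g_{k+1}-g_k)=\big(\eta c_k+\varepsilon\sigma-i\nu\ell_k+O(\varepsilon\omega_k^2)\big)u_k.$$

Since $\eta c_k+\varepsilon\sigma=\nu^2\eta c_k+O(\varepsilon\omega_k^2)$, this is (19). □

We now define the iterates by

$$\xi_k=\sum_{j\ge k}(e_j-i\nu\zeta_js_j),\qquad x_k=A^{-1}(g_k+\xi_k), \tag{21}$$

and put $\xi_\infty=0$.

**Lemma 9.** The series in (21) converges, $x_{k+1}-x_k=s_k$, and

$$\|\xi_k-\xi_K\|\le\frac{C\varepsilon}{r_k}\ \ (k\le K),\qquad \|\xi_k\|\le C\omega_kG_k,\qquad \|x_k-g_k\|\le C\varepsilon G_k, \tag{22}$$

$$\|x_j-x_k\|\ge\gamma/r_j\qquad(j<k\le K). \tag{23}$$

In setting (P), also $r_k\|\xi_k\|\le C\ell_k/\omega_k$.

*Proof.* By (11), (14) and (19),

$$\sum_{j\ge k}\|e_j\|\le\frac{C\varepsilon}{r_k},\qquad \sum_{j\ge k}\zeta_j\|s_j\|\le C\sum_{j\ge k}\omega_j^2G_j\le CG_k.$$

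So the series converges and $\|x_k\|\le CG_k$. Equation (19) gives $x_{k+1}-x_k=s_k$.

Suppose that $k\le m$ both lie in the range $j<K$, or both in the range $j\ge K$. On that range $\zeta_j$ is positive and nonincreasing. Summation by parts gives

$$\Big\|\sum_{j=k}^m\zeta_js_j\Big\|\le\zeta_k\max_{k\le j\le m}\|x_{j+1}-x_k\|\le C\ell_kG_k\le\frac{C\ell_k}{\omega_kr_k}.$$

This proves the last assertion of the lemma. With (11) it proves the first estimate in (22), and also $\|\xi_k\|\le C/r_k$ for $k\ge K$. The other estimates in (22) follow, since we may assume $\omega_K\le\varepsilon$ in setting (H).

To prove (23), first suppose $\tau_{k-1}-\tau_j\le1$. Then $\langle u_l,u_j\rangle\ge0$ for $j\le l<k$, and so $\langle x_k-x_j,u_j\rangle\ge\eta/r_j$.

Otherwise (13) gives $k-j\ge m:=\lceil\gamma/\omega_j\rceil$ for some $\gamma\le1$. For $j\le l<j+m$ we have $\omega_l\ge\omega_j/2$, because $\ell_l\le1$. By (14), $G_k\le(1-\gamma\omega_j)G_j$ with a new $\gamma$. Thus $\|g_j-g_k\|\ge\gamma/r_j$. Finally,

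$$\|A(x_j-x_k)\|\ge\|g_j-g_k\|-\|\xi_j-\xi_k\|\ge(\gamma-C\varepsilon)/r_j.\qquad□$$

**Lemma 10.** Let $f$ be differentiable and strictly convex, with $\nabla f(x_k)=g_k$ for all $k$. Then the chosen method, started at $x_1$, generates the points (21).

*Proof.* We have $d_1=G_1^2v_1/c_1$, and we show inductively that $d_k=G_k^2v_k$ for $k\ge2$.

If $d_k$ is a positive multiple of $v_k$, then (3) and (17) give $\alpha_kd_k=s_k$. For exact line search, $\rho=0$, so $\langle g_{k+1},v_k\rangle=0$ and $x_k+s_k$ is the unique minimizer on the line.

Next, $\beta_{k+1}d_k=G_{k+1}^2v_k$. For FR, which includes the case of exact line search, this follows from $d_k=G_k^2v_k$, valid also for $k=1$ since $c_1=1$. For DY it follows from $\langle v_k,g_{k+1}-g_k\rangle=\eta c_k=1$. Hence $d_{k+1}=-g_{k+1}+G_{k+1}^2v_k=G_{k+1}^2v_{k+1}$. □

In setting (H) we also prescribe function values. Let $F(x)=\frac12\langle Ax,x\rangle-\langle\xi_K,x\rangle$, and put

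$$f_k=\theta G_K^2+F(x_k)-F(x_K)\ \ (k\le K),\qquad f_k=\theta G_k^2\ \ (k\ge K).$$

The minimizer is given the index $\infty$, with $x_\infty=g_\infty=0$ and $f_\infty=G_\infty=0$. Let $D_{jk}=f_j-f_k-\langle g_k,x_j-x_k\rangle$.

**Lemma 11.** In setting (H), all distinct $j,k\in\{1,2,\dots,\infty\}$ satisfy $x_j\ne x_k$ and

$$\|(g_j-g_k)-(x_j-x_k)\|\le C\varepsilon\|x_j-x_k\|,\qquad D_{jk}\ge(1-\theta-C\varepsilon)\|x_j-x_k\|^2. \tag{24}$$

*Proof.* **Case 1: $j,k\le K$.** We have $\nabla F(x_l)-g_l=\xi_l-\xi_K$. For $l=j,k$ its norm is at most $C\varepsilon\|x_j-x_k\|$, by (22) and (23). This gives the first inequality and

$$D_{jk}=(\tfrac12+O(\varepsilon))\|x_j-x_k\|^2. \tag{25}$$

**Case 2: $|\langle g_j,g_k\rangle|\le\varepsilon(G_j^2+G_k^2)$.** By (22), for $l\le K$ we have $f_l=\frac12G_l^2+(\theta-\frac12)G_K^2+O(\varepsilon)G_l^2$. Hence, for every $l$,

$$(\tfrac12-C\varepsilon)G_l^2\le f_l\le(\theta+C\varepsilon)G_l^2.$$

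Using (22) again, we find

$$\|x_j-x_k\|^2=(1+O(\varepsilon))(G_j^2+G_k^2),\qquad D_{jk}\ge\tfrac12G_j^2+(1-\theta)G_k^2-C\varepsilon(G_j^2+G_k^2),$$

and both inequalities in (24) follow.

Case 2 contains every pair with an infinite index. It also contains every pair with one index at most $K/2$ and the other greater than $K$. Indeed, $\sum_{K/2\le l<K}\omega_l^2\ge1/(8\varepsilon^2)$ for large $K$, so (14) gives $G_K\le\varepsilon G_{K/2}$.

It remains to treat finite $j,k>K/2$. By the Riemann–Lebesgue lemma there is $T=T(\varepsilon)>\varepsilon$ such that $|\frac12\int\nu^2\cos(\nu\tau)\,d\sigma|\le\varepsilon$ for $|\tau|\ge T$. By (18), pairs with $|\tau_j-\tau_k|\ge T$ then belong to case 2 when $K$ is large.

For the other pairs, define $\theta_l$ by

$$f_{l+1}-f_l=\langle g_l,s_l\rangle+\theta_l\|s_l\|^2. \tag{26}$$

By (25), $\theta_l=\frac12+O(\varepsilon)$ for $l<K$. For $l\ge K$, use (15), (16) and

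$$r_l^2\langle g_l,s_l\rangle=-\eta c_l^2,\qquad r_l^2\|s_l\|^2=\eta^2c_l^2.$$

These give $\theta_l=\theta+O(\rho^l)$. So for large $K$ and all $l$,

$$\min\{\theta_l,1-\theta_l\}\ge1-\theta-C\varepsilon,\qquad |f_{l+1}-f_l|\le C(G_l^2-G_{l+1}^2). \tag{27}$$

**Case 3: $j,k>K/2$ and $\varepsilon\le|\tau_j-\tau_k|\le T$.** Here $o(\cdot)$ refers to $K\to\infty$ with $\varepsilon$ fixed, uniformly in $j$ and $k$. For $l>K/2$ we have $\tau_{l+1}-\tau_l\asymp\omega_l$. So the sum of the $\omega_l^2$ between $j$ and $k$ is at most $CT\omega_{K/2}=o(1)$. By (14) and (27),

$$G_j/G_k=1+o(1),\qquad f_j-f_k=o(G_k^2).$$

For $l=j,k$ let $y_l=-iG_ku_l/\nu$. By (18), (21) and (22), $x_l=y_l+o(G_k)$ and $g_l=Ay_l+o(G_k)$. Since $\langle Ay_j,y_j\rangle=\langle Ay_k,y_k\rangle$, we obtain

$$D_{jk}=\tfrac12\langle A(y_j-y_k),y_j-y_k\rangle+o(G_k^2).$$

The ratio $\|y_j-y_k\|/G_k$ is a continuous function of $\tau_j-\tau_k$ that vanishes only at zero. In the present case it is therefore bounded below independently of $K$. Thus (24) holds for large $K$.

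**Case 4: $|\tau_j-\tau_k|\le\varepsilon$.** Let $m<n$ be the two indices, and let $S=\sum\|s_l\|$. All indices of summation here range over $m,\dots,n-1$. Since $\|u_l-u_m\|\le2\varepsilon$, we have $\|x_n-x_m\|=(1+O(\varepsilon))S$. By (11) and (19),

$$\|g_{l+1}-g_l-s_l\|\le C\varepsilon\|s_l\|.$$

Summing gives the first inequality in (24).

By (17), $\langle g_{l+1}-g_l,s_l\rangle=\|s_l\|^2$. Therefore (26) gives

$$D_{nm}=\sum_l\theta_l\|s_l\|^2+\sum_{l<l'}\langle g_{l+1}-g_l,s_{l'}\rangle,$$

$$D_{mn}=\sum_l(1-\theta_l)\|s_l\|^2+\sum_{l<l'}\langle g_{l'+1}-g_{l'},s_l\rangle.$$

Each cross term equals $(1+O(\varepsilon))\|s_l\|\|s_{l'}\|$. By (27) and $2(1-\theta)<1$, both expressions are at least $(1-\theta-C\varepsilon)S^2$.

In every case we also found a positive lower bound on $\|x_j-x_k\|$. The lemma follows. □

**Theorem 12.** Let $0<\lambda<\mu$, and take any one of the three methods. There are a function on $\mathbb R^2$ satisfying assumption 2, a starting point and a constant $M>0$ such that

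$$E_k\ge M^{-1}k^{-M}\quad\text{for all }k.$$

There are also a $C^2$ function on $\mathbb R^2$ satisfying assumption 2, a starting point and a constant $M>0$ such that $E_k\ge e^{-M\sqrt k}$ for all $k$. In neither case is the convergence R-linear.

*Proof.* Use setting (P), where $A=I$. Let $\gamma$ be the constant in (23). Let $\chi$ be a smooth function that equals one near the origin and is supported in the ball of radius $\gamma/3$. Define

$$f(x)=\tfrac12\|x\|^2-\psi(x),\qquad \psi(x)=\sum_k\chi\big(r_k(x-x_k)\big)\,\langle\xi_k,x-x_k\rangle.$$

By (23) the supports of the terms are disjoint, and they accumulate only at the origin. Letting $k\to\infty$ in (23) shows that $\|x\|\ge2\gamma/(3r_j)$ on the $j$th support. On that support,

$$\frac{|\psi(x)|}{\|x\|^2}+\frac{\|\nabla\psi(x)\|}{\|x\|}+\|\nabla^2\psi(x)\|\le Cr_j\|\xi_j\|\le\frac{C\ell_j}{\omega_j}\le C\varepsilon.$$

Hence $\psi$ is continuously differentiable, $\nabla\psi(0)=0$, and $\nabla\psi$ has Lipschitz modulus $C\varepsilon$. Since $\lambda<1<\mu$, the function $f$ satisfies assumption 2 for small $\varepsilon$. If $a=1/4$, then $\ell_j/\omega_j\to0$, so $f$ is $C^2$ with $\nabla^2f(0)=I$.

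We have $\nabla f(x_k)=x_k-\xi_k=g_k$, so lemma 10 applies. Moreover $E_k\ge G_k^2/(2\mu)\ge1/(2\mu r_k^2)$, and (12) gives

$$\log r_k^2\le\frac2{\eta\varepsilon^2}\sum_{j=1}^{k-1}j^{-2a}.$$

The choices $a=1/2$ and $a=1/4$ give the two claims. □

For the sharp exponent we use the extension theorem of Azagra, Le Gruyer and Mudarra [2]. Let values $h(x)$ and vectors $G(x)$ be given on an arbitrary subset of a Hilbert space, and let $M>0$. Suppose that, for all $x,y$ in the subset,

$$h(x)\ge h(y)+\langle G(y),x-y\rangle+\frac{\|G(x)-G(y)\|^2}{2M}.$$

Then some convex function on the whole space has these values and gradients, and its gradient is Lipschitz continuous with modulus $M$.

**Theorem 13.** Let $0<\lambda<\mu$, take any one of the three methods, and put

$$p_*=\frac1{\sqrt\kappa-1}\ \ \text{for exact line search},\qquad p_*=\frac{\sqrt\kappa+1-\delta\mu}{\sqrt\kappa-1}\ \ \text{for formula (3)}.$$

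For every $p>p_*$ there are a function on a separable Hilbert space satisfying assumption 2 and a starting point such that $k^pE_k$ has a finite positive limit. For every $N$, the same errors $E_1,\dots,E_N$ occur for a function of at most $N+1$ variables satisfying assumption 2.

*Proof.* The function $(1-\eta\theta)/(2\theta-1)$ decreases from $+\infty$ to $p_*$ as $\theta$ runs through $(1/2,\theta_*)$. Choose $\theta$ so that its value is $p$, and use setting (H).

Take $s=x_j-x_k$ and $u=g_j-g_k$. By lemma 11 and $\lambda\mu=1$, the right side of (4) equals $(1-\theta_*+O(\varepsilon))\|s\|^2$. Since $\theta<\theta_*$, this is at most $D_{jk}$ when $\varepsilon$ is small.

This inequality is exactly the hypothesis of the extension theorem for the values $f_k-\lambda\|x_k\|^2/2$, the vectors $g_k-\lambda x_k$ and $M=\mu-\lambda$. Adding $\lambda\|x\|^2/2$ to the extension gives a function $f$ that satisfies assumption 2, with $f(x_k)=f_k$ and $\nabla f(x_k)=g_k$. The index $\infty$ shows that its minimum is $f(0)=0$.

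By lemma 10 the method generates the points $x_k$, so $E_k=\theta G_k^2$ for $k\ge K$. With $\varepsilon$ and $K$ now fixed, (15) and (16) give, as $k\to\infty$,

$$\frac{E_{k+1}}{E_k}=1-\frac{(1/\theta-\eta)/\eta+O(\rho^k)}{L_k^2+c_k^2}=1-\frac pk+O(k^{-2}).$$

Hence $k^pE_k$ has a finite positive limit.

Finally, restrict $f$ to the span of $x_1,g_1,\dots,g_N$. This subspace contains the minimizer and the first $N$ iterates and gradients, so these are unchanged. □

**Corollary 14.** Fix $0<\lambda<\mu$. Let $\mathcal E_k$ be the supremum of $E_k/E_1$ over all $n$, all functions on $\mathbb R^n$ satisfying assumption 2, and all $x_1\ne x^*$. For the FR, CD and DY methods with exact line search,

$$\lim_{k\to\infty}\frac{\log(1/\mathcal E_k)}{\log k}=\frac1{\sqrt\kappa-1}.$$

For the DY method with (3) and $\delta<1/(2\mu)$, every limit point of this ratio lies between $1$ and $(\sqrt\kappa+1-\delta\mu)/(\sqrt\kappa-1)$.

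*Proof.* Combine theorem 13 with theorems 5 and 6, using $R^2\le2E_1/\lambda$. □

## 4. Final remarks

With exact line search, the unrestarted FR, CD and DY methods have a worst-case exponent that tends to zero as $\kappa$ grows. In particular, no bound $O(k^{-p})$ with a fixed $p>0$ holds for them on all convex $LC^1$ functions with bounded level sets. Formula (3) does better. With $\delta<1/(2\mu)$ it gives the DY method the exponent one on that whole class, which is a strict improvement whenever $\kappa>4$. It also makes the CD method linearly convergent under strong convexity.

Imposing the strong Wolfe conditions does not exclude our examples. By lemma 1, an exact step satisfies those conditions whenever the sufficient decrease constant is at most $1/(\sqrt\kappa+1)$. Periodic restarts do exclude them, since each restart is a steepest descent step and the other steps do not increase $f$.

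The lower bounds are asymptotic in $k$ for fixed $\kappa$, and the examples that approach the sharp exponent use a dimension that grows with the number of iterations. We have not determined the exact exponent in a fixed dimension, nor for the FR and DY methods with (3) at a fixed $\kappa$. Functions with a Lipschitz continuous Hessian and general matrices $Q_k$ also remain to be studied.
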